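# Equality but not order: rational graph neural networks beyond first-order logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what arithmetic a Graph Neural Network (GNN) with rational activations can perform on neighbour counts. We give a complete answer for Presburger modal logic, which contains every query of a clipped-ReLU GNN with weights in $\mathbb Q$. A rational GNN with bounded output uniformly expresses such a query if and only if the query is definable by nested linear *equations*. Unbounded output adds exactly an outer exclusive-or of boundedly many inequalities. On graphs with $n$ vertices, the least size of a rational GNN for a Presburger modal query is $\Theta(1)$, $\Theta(\log\log n)$ or $\Theta(\log n)$. Each case has a syntactic description, and one can decide which case holds. These results correct a separation between rational and ReLU GNNs stated by Khalife: a separation exists, but only outside first-order logic.

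## 1. Introduction

A Graph Neural Network (GNN) computes a vector at each vertex of a graph by repeatedly summing over neighbours and applying a feedforward network. The same weights serve graphs of every size. One can therefore ask which vertex properties a fixed GNN decides on all graphs, and how the answer depends on the activation function.

One line of research compares the distinguishing power of GNNs with color refinement [MRF+19, XHLJ19]. A second line, to which this article belongs, describes the queries of GNNs in logical terms. Their first-order queries are those of graded modal logic, GC2 [BKM+20, Gro21]. GNNs also express queries that are not first-order, such as "more red than blue neighbours". With the clipped ReLU and weights in $\mathbb Q$, they express exactly the logic $K^\#$ of nested linear inequalities between neighbour counts [BLMT24, NSST24]. The unclipped ReLU is stronger still [BGL+26]. The sigmoid misses some GC2 queries, but expresses each of them with size $O(\log\log\Delta)$ on graphs of degree at most $\Delta$ [KT25]. See [KL26] for a survey.

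Khalife [Kha23] initiated the logical study of GNNs whose activations are rational functions with no real pole. Such functions approximate ReLU networks very efficiently on compact sets [Tel17, BNT20]. His study stays within GC2, and we ask instead: *what arithmetic can a rational GNN perform on neighbour counts?*

There is a reason to expect an answer peculiar to rational functions. A bounded rational function has the same limit at $+\infty$ and $-\infty$. Magnifying its argument can turn it into a test for $x=0$, but never into a test for $x>0$. We determine exactly what this asymmetry costs.

**Main contributions.** We work in Presburger modal logic (PML), which extends $K^\#$ with congruences. We identify a fragment EML, which uses equations only, and a slightly larger fragment $\oplus$EML. The PML queries expressed uniformly by rational GNNs are exactly those of $\oplus$EML, and those expressed with bounded output are exactly those of EML. We then determine, up to a constant factor, the size needed for *every* PML query on graphs of bounded order. In particular, replacing ReLU by rational activations costs size $\Theta(\log\log n)$ in the worst case, which answers a question in the discussion of [Kha23].

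The lower bounds allow arbitrary real weights and a different activation at each neuron. The upper bounds use one fixed activation. Since EML contains GC2, they contradict the main theorem of [Kha23] as stated. Remark 3.7 gives a direct counterexample and locates the gap.

For single queries on stars, the relevant lower bounds come from the theory of perceptrons [MP69, She13]. Our main work is a converse: every PML query outside the fragments contains one of these hard examples, at some depth of nesting.

Section 2 gives the definitions and Section 3 the results. Section 4 introduces three obstructions, and Section 5 shows that there are no others. Section 6 constructs the GNNs and completes the proofs. Section 7 lists open problems.

## 2. Preliminaries

### 2.1 Graph Neural Networks

Graphs are finite, simple and undirected, and each vertex has one of $\ell$ colors, with $\ell$ fixed. A *signal* assigns a real number to each vertex of each graph, and a *query* is a $\{0,1\}$-valued signal. We write $[\,\cdot\,]$ for truth values, $\oplus$ for exclusive-or, and
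$$(\Diamond t)(v)=\sum_{w\in N(v)}t(w),\qquad \deg=\Diamond 1 .$$

**Definition 2.1.** A *GNN* starts from the indicator vector $\xi^0(v)$ of the color of $v$ and performs a fixed number of updates
$$\xi^{t+1}=\mathsf{comb}_t(\xi^t,\Diamond\xi^t).$$
Each $\mathsf{comb}_t$ is a feedforward network with real weights and an affine output layer. The last embedding is one-dimensional and is the *output* $\xi$. The *size* is the total number of hidden and output neurons of all the $\mathsf{comb}_t$. The GNN is *rational* if each hidden neuron applies a rational function with no real pole.

The *degree* of a rational function is the larger of the degrees of its numerator and denominator. Our constructions use the following activation, of degree $4$:
$$\rho(x)=x^2+\frac{x}{1+x^2}.$$
It satisfies
$$x^2=\tfrac12\big(\rho(x)+\rho(-x)\big),\qquad h(x):=\frac{2x}{1+x^2}=\rho(x)-\rho(-x).$$
Squares give products and the identity map. We also have $1/(1+x^2)=1-xh(x)/2$.

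A *program* keeps signals in registers, starting from the color indicators. Each instruction forms an affine combination or a product, or applies $h$ or $\Diamond$. Using one update per instruction, a program with $s$ instructions and $w$ registers becomes a GNN with activation $\rho$ and size $O(sw)$. We call the resulting signals *computable*.

### 2.2 Logical background

A *form* is an affine function with integer coefficients. At a vertex $v$, the expression $\#\varphi$ denotes the number of neighbours of $v$ that satisfy $\varphi$.

**Definition 2.2.** Formulas of *Presburger modal logic* (PML, cf. [DL10]) are built from the atoms $\mathsf{Col}_i$ by Boolean connectives and constraints
$$\lambda(\#\varphi_1,\dots,\#\varphi_d)\ge 0,\qquad \lambda(\#\varphi_1,\dots,\#\varphi_d)\equiv 0 \pmod p,$$
where $\lambda$ is a form. The *depth* of a formula is the nesting depth of $\#$. The logic $K^\#$ omits congruences. In *equational modal logic* (EML), the only constraints are equations $\lambda(\#\varphi_1,\dots,\#\varphi_d)=0$.

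**Definition 2.3.** The formulas of $\oplus$EML are given by
$$\theta::=\varphi\ \mid\ \lambda(\#\varphi_1,\dots,\#\varphi_d)\ge0\ \mid\ \theta\oplus\theta\ \mid\ \varphi\wedge\theta\ \mid\ \mathsf{Odd}_k(\varphi,\theta),$$
where $\varphi,\varphi_1,\dots,\varphi_d\in$ EML, $k\geq1$, and
$$\mathsf{Odd}_k(\varphi,\theta):=(\#\varphi=k)\wedge\bigvee_{j\le k,\ j\text{ odd}}\big(\#(\varphi\wedge\theta)=j\big).$$

Informally, equations select a bounded number of inequalities at nearby vertices, and the formula returns their exclusive-or. Note that $\mathsf{Odd}_k(\varphi,\theta)$ is in EML when $\theta$ is.

The logic GC2 uses only the constraints $\#\varphi\ge k$, and these are equivalent to $\bigwedge_{0\le j<k}\#\varphi\neq j$. Identifying each logic with the queries it defines, we have
$$\mathrm{GC2}\subseteq \mathrm{EML}\subseteq\oplus\mathrm{EML}\subseteq K^\#\subseteq\mathrm{PML}.$$

### 2.3 Intersections of two majorities

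We use one external lower bound. Let $I_M=\{\pm1,\dots,\pm M\}$.

**Theorem 2.4** ([She13, Theorem 1.10 of the arXiv version]). *Suppose a real polynomial in $x,y$ is positive at the points of $I_M^2$ with $x,y>0$ and negative at the other points of $I_M^2$. Then its degree is $\Omega(\log M)$.*

Sherstov states this for the conjunction of two majority functions on disjoint variables. Our version follows by substituting for each of $x$ and $y$ a sum of an odd number of $\pm1$ variables. Minsky and Papert [MP69] had shown that the degree is unbounded.

## 3. Uniform expressivity beyond first-order logic

**Definition 3.1** ([Gro21]). A GNN *expresses* a query $Q$ on a class of graphs if, for some $0\le\epsilon<\frac12$ and throughout the class, $\xi\ge1-\epsilon$ where $Q$ holds and $\xi\le\epsilon$ where $Q$ fails. It expresses $Q$ *uniformly* if the class consists of all graphs. It has *bounded output* if $|\xi|$ is bounded over all graphs and vertices.

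The following known result is our point of comparison.

**Theorem 3.2** ([BLMT24, NSST24]). *GNNs with weights in $\mathbb Q$ and combination functions of the form $\min(1,\max(0,Ax+By+c))$ uniformly express exactly the queries of $K^\#$.*

For rational activations we prove:

**Theorem 3.3.** *Let $Q$ be a PML query.*

1. *Some rational GNN expresses $Q$ uniformly if and only if $Q\in\oplus\mathrm{EML}$.*
2. *Some rational GNN with bounded output expresses $Q$ uniformly if and only if $Q\in\mathrm{EML}$.*

*In both cases the activation $\rho$ suffices. In the second, the output can be kept in $[0,1]$.*

Fix $q\ge4$. Let $s_Q(n)$ be the least size of a rational GNN, with activations of degree at most $q$, that expresses $Q$ on graphs with at most $n$ vertices. Implied constants below depend on $Q$ and $q$.

**Theorem 3.4.** *For every PML query $Q$,*
$$s_Q(n)=\begin{cases}\Theta(1)&\text{if }Q\in\oplus\mathrm{EML},\\ \Theta(\log\log n)&\text{if }Q\in K^\#\setminus\oplus\mathrm{EML},\\ \Theta(\log n)&\text{if }Q\notin K^\#.\end{cases}$$
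*Given a PML formula, one can decide which of the classes $\mathrm{EML}$, $\oplus\mathrm{EML}$ and $K^\#$ contain its query.*

**Example 3.5.** Take four colors, and let $\mathsf{maj}$ be the formula $\#\mathrm{Red}>\#\mathrm{Blue}$. The lower bounds in this table are checked in Example 4.4.

| Query | $s_Q(n)$ | Uniform with bounded output |
|---|---|---|
| every neighbour satisfies $\#\mathrm{Red}=\#\mathrm{Blue}$ | $\Theta(1)$ | yes |
| $\mathsf{maj}$ | $\Theta(1)$ | no |
| $\mathsf{maj}\oplus(\#\mathrm{Green}>\#\mathrm{Yellow})$ | $\Theta(1)$ | no |
| $\mathsf{maj}\wedge(\#\mathrm{Green}>\#\mathrm{Yellow})$ | $\Theta(\log\log n)$ | no |
| some neighbour satisfies $\mathsf{maj}$ | $\Theta(\log\log n)$ | no |
| the degree is even | $\Theta(\log n)$ | no |

In particular, the queries of rational GNNs are closed neither under conjunction nor under quantification over neighbours.

**Corollary 3.6.** *Every query expressed uniformly by a ReLU GNN has $s_Q(n)=O(\log\log n)$. This bound is attained.*

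**Remark 3.7.** The main theorem of [Kha23] states that some GC2 queries are not expressed uniformly by any rational GNN. The query used there is "every neighbour has degree at least $2$". However, consider the computable signal
$$\xi=1-\Diamond\left(\frac1{1+\big(2(\deg-1)\,\Diamond\deg\big)^2}\right).$$
If some neighbour of $v$ has degree $1$, its summand equals $1$, so $\xi(v)\le0$. Otherwise, since $(\Diamond\deg)(w)\ge\deg(v)$ for $w\in N(v)$, each summand is at most $1/(1+4\deg(v)^2)$. Hence $\xi(v)\ge4/5$.

The gap is in the degree bound of [Kha23, Section 4], which gives a sum of $m$ fractions the degree of one summand. This is valid for polynomials, but $\sum_{i\le m}1/(1+k_i^2)$ has degree $2m$.

## 4. Three obstructions for rational GNNs

**Overview.** As in [KB23, Kha23], we evaluate a GNN on a parameterized family of trees. Our families have a bounded number of different branches, each repeated many times. This keeps the degree of the output under control. Unless stated otherwise, trees are finite, rooted and colored.

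A *pattern* over a set $X\subseteq\mathbb Z^j$ is a tree $P$ in which each non-root vertex $u$ carries a form $\mu_u$ that is nonnegative on $X$. For $a\in X$, the tree $P[a]$ is defined recursively. Keep the root of $P$ and, for each child $u$, attach $\mu_u(a)$ copies of the tree generated by the subpattern at $u$.

A *tree function* maps trees, up to isomorphism, to a finite set. A query gives a Boolean tree function by evaluation at the root.

**Definition 4.1.** Let $F$ be a tree function.

- A *wall* of $F$ from $\alpha$ to $\beta$ is a pattern over $\{(z,x):1\le|x|\le z\}$ on which $F=\alpha$ for $x<0$ and $F=\beta$ for $x>0$. It is *proper* if $\alpha\ne\beta$.
- A *corner* of a Boolean $F$ is a pattern over $\{(z,y,x):1\le|x|\le|y|\le z\}$ on which $F$ depends only on the signs of $x$ and $y$, and the four values have odd sum.
- An *oscillation* of a Boolean $F$ is a pattern $P$ over $\{(z,x):0\le x\le z\}$, together with $p\ge1$, such that $F(P[z,x])\ne F(P[z,x+1])$ whenever $p\mid x$ and $x<z$.

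**Lemma 4.2.** *Let $P$ be a pattern with $k$ vertices. Consider a rational GNN of size $s$ with activations of degree at most $q$. Its output at the root of $P[a]$ is $A(a)/B(a)$, where $A$ and $B$ are polynomials of degree at most $(q+1)^{ks}$ and $B$ has no real zero.*

*Proof.* All copies of a vertex $u$ of $P$ have the same embedding, given by
$$\xi_u^{t+1}=\mathsf{comb}_t\Big(\xi^t_u,\ \xi^t_{\mathrm{parent}(u)}+\sum_{u'\text{ child of }u}\mu_{u'}(a)\,\xi^t_{u'}\Big).$$
The parent term is omitted at the root. This recursion makes sense for all real $a$ and evaluates $ks$ neurons. Each neuron applies an activation, or the identity, to an affine combination of earlier values whose coefficients have degree at most $1$ in $a$.

Suppose the earlier values have a common denominator $B$ with no real zero, and that $B$ and all numerators have degree at most $D$. Initially $D=0$. The next neuron applies some $\sigma_1/\sigma_2$ to a fraction $A/B$ with $\deg A\le D+1$. Its value is the quotient of the polynomials $B^q\sigma_1(A/B)$ and $B^q\sigma_2(A/B)$. Both have degree at most $q(D+1)$, and the second has no real zero. Passing to a new common denominator therefore multiplies $D+1$ by at most $q+1$. ∎

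**Proposition 4.3.** *Let $Q$ be a query.*

1. *If $Q$ has an oscillation, then $s_Q(n)=\Omega(\log n)$.*
2. *If $Q$ has a corner, then $s_Q(n)=\Omega(\log\log n)$.*
3. *If $Q$ has a proper wall, then no rational GNN with bounded output expresses $Q$ uniformly.*

*Proof.* For $z\ge2$, the trees of the pattern have at most $z^C$ vertices, where $C$ is a constant. In parts 1 and 2, fix $z=\lfloor n^{1/C}\rfloor$. The polynomial $(2A-B)B$ has the sign of $\xi-\frac12$ and degree at most $2(q+1)^{ks}$.

(1) As a polynomial in $x$, it has at least $z/p$ sign changes. Hence $2(q+1)^{ks}\ge z/p$.

(2) Let $M=\lfloor\sqrt z\rfloor$ and evaluate the polynomial at $(z,My,x)$ for $x,y\in I_M$. One quadrant has a different sign from the other three. After negating $x$, $y$ or the polynomial if necessary, Theorem 2.4 gives $(q+1)^{ks}=\Omega(\log M)$.

(3) We may assume that $Q$ holds for $x>0$. Suppose a rational GNN with output in $[-b,b]$, $b\geq 1$, expresses $Q$ uniformly. By the Weierstrass theorem, there is a polynomial $\pi$ with $|\pi|<\frac14$ on $[-b,\epsilon]$ and $|\pi-1|<\frac14$ on $[1-\epsilon,b]$. Let $R_M(x)$ be the output on $P[M,x]$. As in [BRS95], the rational function
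$$\pi(R_M(x))+\pi(R_M(y))-\tfrac32$$
is positive on $I_M^2$ when $x,y>0$ and negative otherwise. Its degree is bounded independently of $M$. The product of its numerator and denominator contradicts Theorem 2.4. ∎

**Example 4.4.** The star with $z+x$ red and $z$ blue leaves is a proper wall for the second and third queries of Example 3.5. Adding $z+y$ green and $z$ yellow leaves gives a corner for the fourth. For the fifth, attach to a green root two red-and-blue stars, with parameters $(z,x)$ and $(z,y)$; this is a corner. The star with $x$ leaves is an oscillation for the sixth.

## 5. Queries without obstructions

**Overview.** We show that a PML query with no obstruction of a given kind lies in the corresponding fragment. We first treat functions of a vector of counts. We then pass to trees by induction on depth, and finally to graphs.

### 5.1 Functions on lattice points

Let $f$ map $\mathbb N^d$ to a finite set. We call $f$

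- *equational* if $f(m)$ is determined by which forms in some finite set $H$ vanish at $m$;
- *polyhedral* if it is determined by the signs of these forms, in $\{-,0,+\}$;
- *Presburger* if it is determined by these signs and by $m$ modulo some $p$.

We use the same words for sets, through their indicator functions. Walls, corners and oscillations of $f$ are defined as before, with an integer affine map into $\mathbb N^d$ in place of the pattern. Related results on Presburger sets definable in weaker languages appear in [Cho08, Con18]. In particular, Conant also distinguishes thin polyhedra from those containing arbitrarily large balls.

Fix $H$ and include the coordinate forms in it. Write $\vec\lambda$ for the linear part of $\lambda$. For a rational affine subspace $L$ with direction space $V$, let $H_L$ consist of the forms in $H$ that are not constant on $L$. An *escape direction* of an integer point $m\in L$ is an integer vector $b\in V$ such that
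$$\vec\lambda(b)\,\lambda(m)>0\qquad\text{for all }\lambda\in H_L .$$

**Lemma 5.1.** *The set $\mathbb N^d$ has a finite partition into equational sets, called strata, with the following property. Each stratum lies in a rational affine subspace in which every point of the stratum has an escape direction.*

*Proof.* We partition any equational set $X$ contained in a rational affine subspace $L$, by induction on $\dim L$. In dimension $0$, take $b=0$.

We claim that the integer points of $L$ with no escape direction lie on finitely many hyperplanes $\{\lambda=j\}$, with $\lambda\in H_L$ and $j\in\mathbb Z$. This is clear for points at which some $\lambda\in H_L$ vanishes.

Group the remaining points by their sign vector $\varepsilon\in\{\pm1\}^{H_L}$. If the system $\varepsilon_\lambda\vec\lambda(b)>0$ has a solution in $V$, it has an integer one, which is an escape direction. Otherwise, Gordan's theorem of the alternative gives numbers $c_\lambda\ge0$, not all zero, with $\sum c_\lambda\varepsilon_\lambda\vec\lambda=0$ on $V$. Then $\sum c_\lambda\varepsilon_\lambda\lambda$ is constant on $L$. Its summands are nonnegative on the group, so any $\lambda$ with $c_\lambda>0$ takes finitely many values there. This proves the claim.

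The part of $X$ outside these hyperplanes is a stratum. The rest splits into finitely many equational sets, each contained in a proper subspace of $L$. ∎

**Lemma 5.2.**

1. *A Boolean Presburger function with no oscillation is polyhedral.*
2. *Let $f$ be polyhedral, and let $\approx$ be the equivalence relation on its values generated by its walls. Then the $\approx$-class of $f(m)$ is an equational function of $m$.*
3. *Let $f$ be Boolean and polyhedral, with no corner. On each stratum, $f$ is the exclusive-or of a constant and some of the inequalities $\lambda\ge0$, $\lambda\in H$.*

*Proof.* Fix a stratum $S$, its subspace $L$ with direction space $V$, and a point $m_0\in S$. Below, $K$ is a sufficiently large integer.

(1) Suppose that $m,m'\in S$ have the same signs on $H$ but $f(m)\ne f(m')$. Let $b$ be an escape direction of $m$. For $0\le x\le z$, the point
$$m+Kpz\,b+x(m'-m)$$
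has the same signs as $m$, and in particular lies in $\mathbb N^d$. Modulo $p$, it equals $m$ when $x\equiv0$ and $m'$ when $x\equiv1$. This is an oscillation. Hence $f$ is determined by the stratum and the signs.

For parts 2 and 3, let $C$ be the set of $b\in V$ with $b_i>0$ for every coordinate $i$ that is not constant on $L$. It is a convex cone, open in $V$, and contains all escape directions of points of $S$.

Call $b\in C$ *regular* if $\vec\lambda(b)\ne0$ for all $\lambda\in H_L$. For regular $b$, let $\hat f(b)$ be the value of $f$ at the points of $L\cap\mathbb N^d$ where each $\lambda\in H_L$ has the sign of $\vec\lambda(b)$. Such points exist: take $m_0+Kb'$ for an integer vector $b'\in V$ with the same signs as $b$. If $b$ is an escape direction of $m\in S$, then $f(m)=\hat f(b)$.

For integer vectors $b\in C$ and $c,c'\in V$, consider the maps
$$m_0+K^2z\,b+Kx\,c\qquad(1\le|x|\le z),\tag{W}$$
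$$m_0+K^3z\,b+K^2y\,c'+Kx\,c\qquad(1\le|x|\le|y|\le z).\tag{C}$$
Assume that no $\vec\lambda$ with $\lambda\in H_L$ vanishes on all the direction vectors used. At the point (C), the sign of $\lambda$ is that of the first nonzero number among $\vec\lambda(b)$, $y\vec\lambda(c')$ and $x\vec\lambda(c)$. The same holds for (W), with the middle number omitted. So both maps take values in $\mathbb N^d$. For small $\eta>0$, the values of $f$ on them are respectively
$$\hat f\big(b+\eta\operatorname{sgn}(x)c\big)\quad\text{and}\quad\hat f\big(b+\eta\operatorname{sgn}(y)c'+\eta^2\operatorname{sgn}(x)c\big).$$

(2) Let $b_1,b_2$ be escape directions of two points of $S$. The segment between them has finitely many non-regular points, all rational, and $\hat f$ is constant between consecutive ones. At each such point, apply (W) with $b$ an integer multiple of the point and $c=b_2-b_1$. The assumption holds because $b_1$ lies in the span of $b$ and $c$. We obtain a wall between the values on the two sides. Hence the class of $f$ is constant on $S$.

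(3) Consider the distinct hyperplanes $V\cap\ker\vec\lambda$, $\lambda\in H_L$, that meet $C$. Let $W$ be one of them and fix an integer vector $c\in V\setminus W$. At a point $b\in W\cap C$ on no other hyperplane, define the *jump*
$$J(b)=\hat f(b+\eta c)\oplus\hat f(b-\eta c)\qquad(\eta>0\text{ small}).$$

We claim that $J$ is constant. It is locally constant and invariant under positive scaling, so it suffices to compare two integer points $b_1,b_2$. On the segment between them, $J$ is defined except at finitely many rational points. At each such point, apply (C) with $b$ an integer multiple of the point and $c'=b_2-b_1$. Any $\vec\lambda$ that vanishes on $b$ and $c'$ vanishes on $b_1$, so its kernel in $V$ is $W$ and $\vec\lambda(c)\ne0$. The four values of $f$ have exclusive-or $J(b+\eta c')\oplus J(b-\eta c')$. This is $0$ because $f$ has no corner, which proves the claim.

Call the constant $J_W$, and choose $\lambda_W\in H_L$ defining $W$. The function
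$$\hat f(b)\oplus\bigoplus_{W:\,J_W=1}[\vec\lambda_W(b)>0]$$
does not change when $b$ crosses a single hyperplane. After a small perturbation, any two regular points are joined by a segment that crosses the hyperplanes one at a time. So this function is constant. Evaluating it at an escape direction of $m\in S$ gives the result. ∎

### 5.2 Functions on trees

Under the *downward* semantics on trees, $\#\varphi$ counts children only. We use this semantics throughout the subsection. For a finite set $\Psi$ of formulas, the *$\Psi$-type* of a tree is the vector of their truth values at its root.

Our inductions share the following setup. Given $\Psi$ of positive maximal depth, let $\Phi$ be the set of arguments of the outermost occurrences of $\#$ in $\Psi$. Its maximal depth is smaller. Let $\Gamma$ be the set of $\Phi$-types that occur, and choose a tree $T_\alpha$ of each type $\alpha\in\Gamma$.

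Fix a root color. All our logics allow case distinctions on colors, so each color can be treated separately. The $\Psi$-type of a tree is then a function $f(m)$ of the vector $m\in\mathbb N^\Gamma$ that counts its child subtrees by type. This function is Presburger, and it is polyhedral if $\Psi\subseteq K^\#$. Write $e_\alpha$ for the unit vectors, and $T(m)$ for the tree with $m_\alpha$ copies of each $T_\alpha$ below the root.

We build patterns in two ways.

- **(P1)** An affine map $a\mapsto m(a)$ gives a pattern generating $T(m(a))$. So walls, corners and oscillations of $f$ are also those of the $\Psi$-type. The same holds for restrictions of $f$ to coordinate subspaces.
- **(P2)** One pattern can be attached, with multiplicity $1$, as an additional child of the root of another.

Given an equivalence relation on $\Gamma$, we choose a set $R$ of representatives. We write $\bar\alpha$ for the representative of $\alpha$, and $\bar m=\sum_\alpha m_\alpha e_{\bar\alpha}\in\mathbb N^R$.

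**Lemma 5.3.** *Let $\Psi\subseteq K^\#$ be finite, and let $\approx$ be the equivalence relation on $\Psi$-types generated by walls. For each class, the set of trees with type in that class is EML-definable.*

*Proof.* We use induction on depth. At depth $0$, the type is determined by the root color.

Otherwise, the induction hypothesis for $\Phi$ gives EML formulas $\psi_r$, $r\in R$, defining the wall classes of $\Gamma$. Thus $\bar m=(\#\psi_r)_{r\in R}$. Attaching a wall from $\alpha$ to $\beta$ to $T(m)$ gives a wall from $f(m+e_\alpha)$ to $f(m+e_\beta)$. Replacing children one at a time, we obtain $f(m)\approx f(\bar m)$. By Lemma 5.2(2) and (P1), the class of $f(\bar m)$ is an equational function of $\bar m$. ∎

**Proposition 5.4.** *Let $F$ be a Boolean tree function. Under the downward semantics:*

1. *If $F$ is PML-definable and has no oscillation, it is $K^\#$-definable.*
2. *If $F$ is $K^\#$-definable and has no proper wall, it is EML-definable.*
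3. *If $F$ is $K^\#$-definable and has no corner, it is $\oplus$EML-definable.*

*Proof.* Let $\Psi$ consist of a formula for $F$. Part 2 follows from Lemma 5.3. We prove parts 1 and 3 by induction on depth, the case of depth $0$ being trivial.

(1) For $m\in\mathbb N^\Gamma$, let $F_m(T)=f(m+e_{\operatorname{type}(T)})$. This is a Boolean combination of $\Phi$, and it has no oscillation by (P2). By induction it is $K^\#$-definable. There are only finitely many distinct functions $F_m$.

Declare $\alpha$ and $\beta$ equivalent if $f(m+e_\alpha)=f(m+e_\beta)$ for all $m$. Each class is defined by a Boolean combination of the $F_m$, and $f(m)=f(\bar m)$. Moreover, $f$ is polyhedral by (P1) and Lemma 5.2(1). So $F$ is $K^\#$-definable.

(3) Use the wall equivalence $\approx$ on $\Gamma$ and the formulas $\psi_r$ given by Lemma 5.3. The effect of replacing one child by its representative is
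$$\delta_\alpha(m)=f(m+e_\alpha)\oplus f(m+e_{\bar\alpha}).$$

**Claim 1.** *We have $\delta_\alpha(m)=\delta_\alpha(\bar m)$, and $\delta_\alpha$ is equational on $\mathbb N^R$.*

Both properties are preserved by $\oplus$. So it suffices to prove them for $\delta(m)=f(m+e_\alpha)\oplus f(m+e_\beta)$, where $P$ is a wall from $\alpha$ to $\beta$. Give $P$ the parameters $(z,x)$.

Take another wall, from $\alpha'$ to $\beta'$, with parameters $(z,y)$, and attach both walls to $T(m)$. On this pattern $F$ depends only on the signs of $x$ and $y$. The pattern is not a corner, so $\delta(m+e_{\alpha'})=\delta(m+e_{\beta'})$. Hence $\delta(m)=\delta(\bar m)$.

Next consider the polyhedral function $m\mapsto(f(m+e_\alpha),f(m+e_\beta))$ on $\mathbb N^R$. If $m(z,y)$ is one of its walls, attach $P$ to $T(m(z,y))$. Again $F$ depends only on the two signs, and the pattern is not a corner. So $\delta$ has the same value on both sides of that wall. By Lemma 5.2(2), $\delta$ is equational. This proves Claim 1.

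Let a tree have children of types $\alpha_1,\dots,\alpha_k$, with count vector $m$. Replacing them one at a time and using Claim 1 gives
$$f(m)=f(\bar m)\oplus\bigoplus_{j=1}^k\delta_{\alpha_j}(\bar m-e_{\bar\alpha_j}).\tag{$*$}$$

**Claim 2.** *There is $k_0$ such that $\delta_\alpha(m-e_r)=0$ whenever $m\in\mathbb N^R$, $r=\bar\alpha$ and $m_r>k_0$.*

Suppose $\delta_\alpha(m-e_r)=1$. By $(*)$, the sequence $f(m+j(e_\alpha-e_r))$, $0\le j\le m_r$, changes value at every step. A function determined by the signs of $|H|$ forms changes value at most $2|H|$ times along a line. Taking $k_0=2|H|$ proves Claim 2.

It remains to write $(*)$ as a formula. Let $r\in R$, and let $\gamma$ be a Boolean function on the class of $r$. By Claim 1, some EML formula $\chi_{r,\gamma}$ states that
$$\bar m_r\ge1\quad\text{and}\quad\delta_\alpha(\bar m-e_r)=\gamma(\alpha)\ \text{ for all }\alpha\approx r.$$
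Keep only those $\gamma$ for which some $m^\gamma\in\mathbb N^R$ satisfies this condition, and set
$$\theta_{r,\gamma}(T)=f(m^\gamma-e_r+e_{\operatorname{type}(T)})\oplus f(m^\gamma).$$
On trees satisfying $\psi_r$, this equals $\gamma(\operatorname{type}(T))$. It is a Boolean combination of $\Phi$ and has no corner by (P2). By induction it is $\oplus$EML-definable. Now $(*)$ and Claim 2 give
$$F=f(\bar m)\oplus\bigoplus_{r,\gamma}\ \bigoplus_{k=1}^{k_0}\big(\chi_{r,\gamma}\wedge\mathsf{Odd}_k(\psi_r,\theta_{r,\gamma})\big).$$
The first term is $\oplus$EML-definable by (P1) and Lemma 5.2(3), because the strata are disjoint and equational and $\bar m=(\#\psi_r)_r$. ∎

### 5.3 Queries on graphs

In an undirected tree a vertex also counts its parent. The next lemma, proved in Appendix A, shows that this does not affect definability in our fragments.

**Lemma 5.5.** *Let $Q$ be a PML query and $F$ its tree function.*

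1. *From a formula for $Q$ one can compute a downward PML formula for $F$. If the first is in $K^\#$, so is the second.*
2. *$Q$ is the only PML query with tree function $F$.*
3. *If $F$ is downward definable in $\mathrm{EML}$, $\oplus\mathrm{EML}$ or $K^\#$, then $Q$ belongs to the same logic.*

Together with Proposition 5.4, this gives:

**Corollary 5.6.** *A PML query outside $K^\#$ has an oscillation. A $K^\#$ query outside $\oplus\mathrm{EML}$ has a corner. A $K^\#$ query outside $\mathrm{EML}$ has a proper wall.*

## 6. The rational fragment of PML

Rational functions test equality only approximately, and a sum over many neighbours accumulates the errors. We therefore let each vertex first tell its neighbours what accuracy it will need.

A *term* is built from integer constants and color indicators using $+$, $\times$, $\Diamond$ and the zero test $t\mapsto[t=0]$. Terms are integer-valued signals.

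**Lemma 6.1.** *For every term $t$ and every computable signal $g\ge1$, there is a computable signal $\tilde t$ with $|\tilde t-t|\le1/g$ at every vertex of every graph. If $t$ is a zero test, we can take $0\le\tilde t\le1$.*

*Proof.* We use induction on $t$, for all $g$ at once. Constants and colors are computed exactly. For a sum, approximate both summands using $2g$.

For a product $t_1t_2$, first compute approximations $a_1,a_2$ with error at most $1$. Then $M=2+a_1^2+a_2^2$ is an upper bound for $|t_1|$, $|t_2|$ and $1$. Approximate both factors again using $3Mg$. The error of the product is at most $(2M+1)/(3Mg)\le1/g$.

For $\Diamond t$, approximate $t$ using $g'=1+\Diamond(g\cdot\deg)$. Edges are undirected, so $g'(w)\ge g(v)\deg(v)$ for all $w\in N(v)$. The total error at $v$ is at most $1/g(v)$.

For $[t=0]$, approximate $t$ using $2g^2$ and return $1/(1+(2g\tilde t)^2)$. If $t=0$, this is within $1/g^2$ of $1$. If $t\ne0$, then $|\tilde t|\ge\frac12$, so the value is at most $1/(1+g^2)$. ∎

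**Proposition 6.2.** *Every $\oplus\mathrm{EML}$ query is expressed uniformly by a GNN with activation $\rho$. For an EML query, the output can be kept in $[0,1]$.*

*Proof.* The truth value $[\varphi]$ of an EML formula is a term. For the second assertion, apply Lemma 6.1 with $g=4$ to the zero test of $1-[\varphi]$.

For $\theta\in\oplus$EML, we construct a term $t_\theta$ that is never zero and is negative exactly where $\theta$ holds. Set
$$t_\varphi=1-2[\varphi],\qquad t_{\lambda\ge0}=-2\lambda-1,\qquad t_{\theta\oplus\theta'}=t_\theta t_{\theta'},\qquad t_{\varphi\wedge\theta}=1+[\varphi](t_\theta-1).$$
By Newton's identities, some integer polynomial $N_k$ computes $k!\,x_1\cdots x_k$ from the first $k$ power sums of $x_1,\dots,x_k$. For $\mathsf{Odd}_k(\varphi,\theta)$ take
$$1+[\#\varphi=k]\cdot\Big(N_k\big(\Diamond([\varphi]t_\theta),\dots,\Diamond([\varphi]t_\theta^k)\big)-1\Big).$$
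When $\#\varphi=k$, this is $k!$ times the product of $t_\theta$ over the neighbours satisfying $\varphi$. Otherwise it is $1$.

Finally, apply Lemma 6.1 with $g=2$ and output $\frac12-\tilde t_\theta$. ∎

On graphs of bounded order we can also approximate inequalities. Fast rational approximation of the sign function goes back to Zolotarev and Newman [New64], and it is used for neural networks in [Tel17, BNT20]. The following version is the classical scaled Newton iteration, written in reciprocal form to avoid poles.

**Lemma 6.3.** *For $K\ge4$, a program with $O(\log\log K)$ instructions and $O(1)$ registers computes an odd function $S_K:\mathbb R\to[-1,1]$ with $|S_K-1|\le1/K$ on $[1/K,K]$.*

*Proof.* We have $|h|\le1$, $h(x)=h(1/x)$, and $h(x)\ge x$ on $[0,1]$. So for $M\geq1$, the function $\sqrt M\,h$ maps $[M^{-1},M]$ into $[M^{-1/2},M^{1/2}]$. After $\lceil\log_2\log_2K\rceil$ such steps and one application of $h$, the interval $[1/K,K]$ is mapped into $[\frac12,1]$. Since $0\le1-h(x)\le(1-x)^2$, another $\lceil\log_2\log_2K\rceil$ applications of $h$ suffice. ∎

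**Proposition 6.4.** *On graphs of maximum degree at most $n$, GNNs with activation $\rho$ express each $K^\#$ query with size $O(\log\log n)$, and each PML query with size $O(\log n)$.*

*Proof.* We show by induction on $\varphi$ that, for each fixed $c\geq1$ and all large $n$, a program of the stated length with $O(1)$ registers approximates $[\varphi]$ within $n^{-c}$. Boolean connectives are handled by $1-x$ and by products.

For a constraint, approximate its arguments within $n^{-c-3}$. This gives $\tilde\lambda$ within $n^{-c-1}$ of the integer $\lambda(\#\varphi_1,\dots,\#\varphi_d)$, which is $O(n)$. For an inequality, return $\frac12\big(1+S_K(\tilde\lambda+\frac12)\big)$ with $K=n^{c+2}$.

For a congruence, use
$$[\lambda\equiv0\bmod p]=\frac1p\sum_{j=0}^{p-1}\cos(2\pi j\lambda/p).$$
The right side is $2\pi$-Lipschitz in $\lambda$, so it suffices to approximate $\cos u$ for $|u|\le n^2$. If $2^k\ge n^2$, the number $1-u^2/(2\cdot4^k)$ lies in $[0,1]$ and is within $u^4/16^k$ of $\cos(u/2^k)$. Apply the angle-doubling map $x\mapsto2x^2-1$ to it $k$ times. This map preserves $[-1,1]$ and is $4$-Lipschitz there. The final error is therefore at most $n^8/4^k$, and $k=O(\log n)$ suffices. ∎

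*Proof of Theorems 3.3 and 3.4.* The upper bounds are Propositions 6.2 and 6.4. The lower bounds on $s_Q$ follow from Corollary 5.6 and Proposition 4.3.

If a rational GNN expresses $Q$ uniformly, then $s_Q$ is bounded for some $q$, so $Q\in\oplus$EML. If its output is also bounded, then $Q$ has no proper wall by Proposition 4.3(3). Hence $Q\in$ EML by Corollary 5.6.

For the decision problems we use the decidability of Presburger arithmetic twice. First, the downward types that occur can be computed by induction on depth, as the values of the functions $f$ of Section 5.2. By Lemma 5.5(1) and (2), equivalence of PML formulas is therefore decidable.

Second, for a given pattern $P$, the downward truth of a formula on $P[a]$ is a Presburger condition on $a$. Indeed, each count is the sum of $\mu_u(a)$ over the children $u$ at which a subformula holds. So we can decide whether $P$ is a proper wall, a corner, or an oscillation with a given $p$.

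Now search in parallel for an equivalent $K^\#$ formula and for an oscillation. By Corollary 5.6 one search succeeds, and by the bounds above they cannot both succeed. If $Q\in K^\#$, do the same with $\oplus$EML formulas and corners, and with EML formulas and proper walls. ∎

*Proof of Corollary 3.6.* Replace each ReLU by $x(1+S_K(x))/2$, which is within $K^{-1/2}$ of it for $|x|\le\sqrt K$. On graphs with at most $n$ vertices, all values in the original GNN are $n^{O(1)}$, and each update amplifies errors by a factor $O(n)$. Taking $K$ to be a large enough power of $n$ makes the output error smaller than $\frac12-\epsilon$. The bound is attained by Theorem 3.2 and Example 3.5. ∎

## 7. Discussion and open problems

Rational GNNs express all of GC2, so first-order logic cannot show their weakness relative to ReLU GNNs. The weakness appears once counts are compared with each other. Equations can be nested freely, whereas inequalities can be combined only by a bounded exclusive-or, and only with unbounded output. On graphs of bounded order the cost in size is doubly logarithmic. These results concern exact real arithmetic and say nothing about training.

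Beyond PML, number theory enters. Suppose two counts $a,b$ are both first coordinates of solutions of $x^2-2y^2=1$ in $\mathbb N^2$. Then either $a\le b$ or $a\ge3b$, and the computable quantity $a\,h(b)$ is at most $2$ in the first case and at least $3$ in the second. On such sparse sets, order can be tested with bounded output.

**Question 1.** Which queries of GNNs with the unclipped ReLU are expressed uniformly by rational GNNs?

**Question 2.** What is the complexity of deciding whether a $K^\#$ formula is equivalent to one in EML or in $\oplus$EML?

**Question 3.** Lemma 6.1 sends accuracy requirements backwards along edges. What replaces Theorem 3.3 on directed graphs, where messages travel one way?

## Appendix A. Proof of Lemma 5.5

**Part 1.** Let $\operatorname{sub}(\varphi)$ be the set of proper subformulas of $\varphi$. For $\pi\subseteq\operatorname{sub}(\varphi)$, we construct a downward formula $\varphi^\pi$ with the following property. Suppose that $\pi$ consists of the members of $\operatorname{sub}(\varphi)$ that are true at the parent of $v$ in the ordinary semantics, with $\pi=\emptyset$ if $v$ is the root. Then $\varphi$ holds at $v$ if and only if $\varphi^\pi$ holds downward on the subtree at $v$. For a subformula $\psi$, we write $\psi^\pi$ for $\psi^{\pi\cap\operatorname{sub}(\psi)}$.

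The construction fixes colors and commutes with Boolean connectives. For a constraint on $\#\varphi_1,\dots,\#\varphi_d$, distinguish cases according to the set $\pi'\subseteq\operatorname{sub}(\varphi)$ of formulas true at $v$. By induction, each case is a Boolean combination of the formulas $\psi^\pi$. In the case $\pi'$, replace $\#\varphi_j$ by $\#\varphi_j^{\pi'}+[\varphi_j\in\pi]$. This introduces no new congruence. The required formula is $\varphi^\emptyset$.

**Part 2.** For a vertex $v$ of a graph, let $U(v)$ be the possibly infinite tree of non-backtracking walks from $v$, colored by their endpoints. The endpoint map preserves colors and is bijective on each neighbourhood. By induction, a PML formula has the same value at $v$ as at the root of $U(v)$. Truncating $U(v)$ at a level beyond the depth of the formula does not change this value. So $F$ determines $Q$.

**Part 3.** For an edge $uv$, obtain $U(u,v)$ from $U(v)$ by deleting the branch at the root that begins with $u$. The child subtrees of $U(v)$ are the trees $U(v,w)$ for $w\in N(v)$. Those of $U(u,v)$ are the same, with $w=u$ omitted.

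Write $\theta^\circ(v)$ and $\theta^\circ(u,v)$ for the downward values of $\theta$ on $U(v)$ and $U(u,v)$. If $\theta$ defines $F$ downward, the argument of Part 2 gives $Q(v)=\theta^\circ(v)$. It remains to define $\theta^\circ(v)$ in the logic of $\theta$.

*The logics EML and $K^\#$.* Let $\mathcal L$ be either of them. We show by induction on $\varphi\in\mathcal L$ that $\varphi^\circ(v)$ is $\mathcal L$-definable, and that $\varphi^\circ(u,v)$ is a Boolean combination of $\mathcal L$-formulas evaluated at $u$ or at $v$.

Only a constraint on $\#\varphi_1,\dots,\#\varphi_d$ needs an argument. Distinguish cases according to the truth values at $v$ of the formulas that occur in the expressions for $\varphi_j^\circ(v,w)$. In each case, $\varphi_j^\circ(v,w)=\varphi_j'(w)$ for some $\varphi_j'\in\mathcal L$. The $j$-th count is then $\#\varphi_j'(v)$ on $U(v)$, and $\#\varphi_j'(v)-[\varphi_j'(u)]$ on $U(u,v)$. After a further case distinction on the values $\varphi_j'(u)$, only the constant term of the constraint changes.

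*The logic $\oplus$EML.* Call an expression *mixed* if it is an exclusive-or of conjunctions $\eta(u)\wedge\eta'(v)$, in each of which one factor is in EML and the other is in $\oplus$EML. Mixed expressions include all Boolean combinations of EML formulas at $u$ and $v$. They are closed under conjunction with such combinations, under $\oplus$, and under exchanging $u$ and $v$.

We show by induction that $\theta^\circ(v)$ is in $\oplus$EML and that $\theta^\circ(u,v)$ is mixed. The closure properties, together with the case distinctions above, cover every rule except $\mathsf{Odd}_k(\varphi,\theta)$.

For this rule, an EML case distinction at $v$ lets us assume that $\varphi^\circ(v,w)=\varphi'(w)$ with $\varphi'\in$ EML. Write $\theta^\circ(v,w)=\bigoplus_j\big(\eta_j(v)\wedge\eta_j'(w)\big)$ as a mixed expression. The value of $\mathsf{Odd}_k(\varphi,\theta)$ on $U(v)$ is
$$O_k(v):=\bigoplus_j\Big(\eta_j(v)\wedge\mathsf{Odd}_k(\varphi',\eta_j')(v)\Big).$$
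One factor of each summand is in EML, so $O_k$ is in $\oplus$EML. On $U(u,v)$, the value is $O_k(v)$ if $\varphi'(u)$ fails. If $\varphi'(u)$ holds, the value is
$$O_{k+1}(v)\oplus\big((\#\varphi'(v)=k+1)\wedge\theta^\circ(v,u)\big).$$
Both expressions are mixed, which completes the induction. ∎
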